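# RANDOM ReLU CLASSIFIERS WITH NEGATIVE AVERAGE WEIGHTS: A BLACK HOLE FOR STATISTICAL QUERIES AND NOISY GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a bias-free ReLU network of width $N$ with $k\le N$ hidden layers, whose coefficients are independent Gaussians of variance $1/N$ and average $-\mu/N$. It labels Gaussian or uniform Boolean inputs by the sign of its output. For $\mu=\sqrt{\log N}$ and even $k\le N^{1/6}$, we show that the labels are nearly balanced, and that a statistical query learner needs $N^{\Omega(k)}$ queries, or tolerance $N^{-\Omega(k)}$, to do noticeably better than the zero function. A similar bound holds for noisy population gradient descent with normalized gradients, on a student of any size. These bounds are superpolynomial at any unbounded depth, whereas earlier bounds for random networks on a fixed input distribution needed superlogarithmic depth and other activations. For fixed $\mu$ and growing depth, the threshold is $\mu=0$. If $\mu\le0$, a constant predicts the label with vanishing error. If $\mu>0$ lies outside a finite set, constants have an expected loss bounded away from zero, and improving on them costs these learners $e^{\Omega(k)}$.

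***Index Terms*—** random neural networks, gradient descent, statistical queries, large dimension

## 1. INTRODUCTION

A deep neural network (DNN) can represent many functions that training does not find. The known examples of small depth are carefully engineered [5], or use inputs chosen after the weights [6]. Does the same obstacle appear in an ordinary ReLU network, with independent random coefficients and ordinary inputs?

Bouillard and Jacquet [1] approached this question through a simplified loss, whose gradient descent is absorbed by a "black hole" near the centroid of the global minima. They conjectured that, for a random DNN, the outcome is governed by the *average* of the coefficients. A nonzero average would make the centroid a good predictor, and a zero average would force exponentially many iterations.

Rigorous work has concentrated on zero average. Daniely, Srebro and Vardi [2] learn random networks of constant depth to any constant accuracy in polynomial time. Statistical query lower bounds were proved by Das, Gollapudi, Kumar and Panigrahy [3] for the sign activation, and by Agarwal, Awasthi and Kale [4] for sufficiently wide networks with centered activations. Both bounds are exponential in the depth, so they become superpolynomial only beyond logarithmic depth. Neither covers the plain ReLU, for which deep layers make all inputs look alike [8].

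We show that, for classification, the average does govern the outcome, but through its *sign*. A negative average, even one much smaller than the standard deviation, keeps the learner at the loss of a constant predictor. To our knowledge this is the first superpolynomial lower bound for plain ReLU networks with i.i.d. coefficients and Gaussian inputs. It also appears to be the first at sublogarithmic depth for such networks with any activation.

### 1.1. Coefficients, invariants and centroid

Let $\mathbf M_1,\dots,\mathbf M_k$ be $N\times N$ matrices and let $\mathbf M_{k+1}$ be a row of length $N$. For $\mathbf x\in\mathbb R^N$ put

$$\mathbf h_0=\mathbf x,\qquad \mathbf h_\ell=[\mathbf M_\ell\mathbf h_{\ell-1}]^+,\qquad f(\mathbf x)=\mathbf M_{k+1}\mathbf h_k .$$

The label $y(\mathbf x)$ is $1$ if $f(\mathbf x)>0$, and $-1$ otherwise. We call this network the teacher.

Multiplying a matrix by a positive number does not change the label. Thus Gaussian coefficients of average $\mathbf E[b]$ and variance $\mathbf v(b)$ matter only through $\mu=-\mathbf E[b]\sqrt{N/\mathbf v(b)}$.

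Permuting the neurons of each hidden layer gives the *mirror images* of the teacher [1]. In their centroid, every entry of $\mathbf M_2$ is replaced by the mean of all its entries. In the two regimes below, this mean is negative with high probability. The centroid then computes the zero function.

### 1.2. Earlier ideas used here

The infinite-width correlation map comes from [7, 8], and its interpretation as a branching process from [9]. Mean-field studies have found that inhibition [10] and anticorrelated weights [11] can make rectified networks chaotic. A finite-width Markov chain for pairs of inputs is used in [3]. The comparison of gradient descent with a descent on uninformative labels follows [13].

The infinite-width approximation has an error of order $N^{-1/2}$, which by itself yields only polynomial bounds. We avoid this loss by a coupling whose errors are proportional to the distance between the coupled networks. The bound $N^{\Omega(k)}$ comes from a second effect: for large $\mu$, dense and sparse layers alternate, and each sparse layer shrinks this distance by a power of $N$.

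## 2. THE MODEL AND RESULT

We make the following assumptions.

1) All coefficients are independent with law $\mathcal N(-\mu/N,1/N)$. We have $2\le k\le N$, and $N$ is large enough.

2) The input $\mathbf x$ is standard Gaussian, or uniform on $\{-1,1\}^N$.

3) Except in Theorem 2, one of two regimes holds:

- **(A)** $\mu>0$ is fixed and lies outside a finite set $\mathcal E\subset(1,\infty)$, defined in Section 3.1.
- **(B)** $\mu_1\le\mu\le\sqrt{\log N}$ and $k$ is even, where $\mu_1$ is a large absolute constant.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\mu$ in regime (A), and are absolute in regime (B). The symbols $\mathbf E_{\mathbf x}$ and $\mathrm{Cov}_{\mathbf x}$ refer to the input, with the teacher fixed.

A predictor $g:\mathbb R^N\to[-1,1]$ has loss $L(g)=\mathbf E_{\mathbf x}(g-y)^2$. The teacher's labels have loss $0$, and the zero function has loss $1$. The best constant is $\beta=\mathbf E_{\mathbf x}y$, with loss

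$$L^*=1-\beta^2 .$$

We consider two kinds of learners. A *statistical query* learner [12] adaptively submits $T$ functions $\phi(\mathbf x,y)\in[-1,1]$. For each, it receives an arbitrary number within $\epsilon\le1$ of $\mathbf E_{\mathbf x}\phi(\mathbf x,y(\mathbf x))$. It then outputs a predictor.

A *noisy gradient descent* trains a student $g(\mathbf x,\mathbf z)\in[-1,1]$, with any number of parameters $\mathbf z$. It starts independently of the teacher and makes $T$ steps

$$\mathbf z\leftarrow\mathbf z-r\big(\mathbf E_{\mathbf x}\,\mathbf w(\mathbf z,\mathbf x,y(\mathbf x))+\sigma\boldsymbol\xi\big).\tag{1}$$

Here $\boldsymbol\xi$ is a fresh standard Gaussian vector and $\|\mathbf w\|\le1$. For example, $\mathbf w$ may be the normalized gradient of any loss, as in [1], or a clipped gradient.

**Theorem 1** *In regime (A) or (B), the following holds with*

$$\delta=C\exp\big(-c\min\{\mu^2k,\ Ne^{-4\mu^2/5}\}\big).$$

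*(i) We have $\mathbf E L^*\ge c$. In regime (B), also $\mathbf E L^*\ge1-Ce^{-c\mu^2}$.*

*(ii) For every statistical query learner there are admissible answers such that its output satisfies $L(g)\ge L^*-\epsilon$ with probability at least $1-16(T+1)\delta/\epsilon^3$.*

*(iii) The output of every noisy gradient descent satisfies*

$$\mathbf E L(g)\ge\mathbf E L^*-C\delta^{1/3}\big(1+\sqrt T/\sigma\big).$$

Thus, when $T\le\delta^{-1/6}$ and the tolerance or noise is at least $\delta^{1/6}$, neither learner does noticeably better than a constant. Two cases stand out.

- For $\mu=\sqrt{\log N}$ and even $k\le N^{1/6}$, we have $\delta=N^{-\Omega(k)}$ and $\mathbf E L^*=1-N^{-\Omega(1)}$. The learner stays at the loss of the centroid. The average of a coefficient is only $\sqrt{(\log N)/N}$ times its standard deviation in absolute value.
- In regime (A), we have $\delta\le Ce^{-ck}$ up to $k=N$, where the bound is exponential in the input dimension.

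For fixed $\mu$, the sign of the average cannot be changed.

**Theorem 2** *If $\mu\le0$ is fixed and $k\to\infty$ with $k\le N$, then $\mathbf E L^*\to0$.*

Section 4 also gives a low-degree lower bound, and shows that the exponent $\mu^2k$ has the right order.

## 3. STRATEGY OF PROOF

We show that the joint law of the labels of a few inputs almost does not depend on these inputs. The angles between their activations form a Markov chain. We first show that its infinite-width limit contracts near a cycle of length two, and then that the contraction survives at finite width.

Fix inputs $\mathbf x_1,\dots,\mathbf x_t$, and let $\mathbf e=(1,\dots,1)/\sqrt N$. At layer $\ell$, put $\mathbf u_a=\mathbf h_\ell(\mathbf x_a)/\|\mathbf h_\ell(\mathbf x_a)\|$. The *state* $S_\ell=(\boldsymbol\tau,\mathbf R)$ consists of the thresholds and correlations

$$\tau_a=\mu\langle\mathbf e,\mathbf u_a\rangle,\qquad \rho_{ab}=\langle\mathbf u_a,\mathbf u_b\rangle .$$

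It is defined as long as no activation vector vanishes.

A row of the next matrix is $(\boldsymbol\gamma-\mu\mathbf e)/\sqrt N$, with $\boldsymbol\gamma$ standard Gaussian. Up to a positive factor for each input, the preactivations of the next $N$ neurons are therefore distributed as

$$\mathbf Z_j=\mathbf R^{1/2}\mathbf g_j-\boldsymbol\tau,\qquad j=1,\dots,N,\tag{2}$$

where the $\mathbf g_j$ are independent standard Gaussian vectors in $\mathbb R^t$. Let $\hat m(S)$ collect the moments

$$\hat m_a=\frac1N\sum_jZ_{ja}^+,\qquad \hat m_{ab}=\frac1N\sum_jZ_{ja}^+Z_{jb}^+ .$$

The next state is $\hat\Phi(S)=H(\hat m(S))$, where $H$ is given by

$$\tau_a=\mu\frac{m_a}{\sqrt{m_{aa}}},\qquad \rho_{ab}=\frac{m_{ab}}{\sqrt{m_{aa}m_{bb}}}.$$

Given $S_k=(\boldsymbol\tau,\mathbf R)$, the labels are the signs of one vector of law $\mathcal N(-\boldsymbol\tau,\mathbf R)$.

### 3.1. The infinite-width analysis

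Put $m(S)=\mathbf E\hat m(S)$ and $\Phi(S)=H(m(S))$. Let $X,X'$ be standard Gaussians with correlation $\rho$, and define

$$I_0(\tau)=P(X>\tau),\qquad I_j(\tau)=\mathbf E\big([X-\tau]^+\big)^j\quad(j=1,2),$$

$$\theta=I_1/\sqrt{I_2},\qquad J(\tau,\tau',\rho)=\mathbf E\,[X-\tau]^+[X'-\tau']^+ .$$

The map $\Phi$ acts separately on each pair of inputs:

$$\Phi(\tau,\tau',\rho)=\big(\mu\theta(\tau),\ \mu\theta(\tau'),\ K(\tau,\tau',\rho)\big),\qquad K=\frac{J}{\sqrt{I_2(\tau)I_2(\tau')}} .$$

It is continuous for $|\rho|\le1$ and smooth for $|\rho|<1$. Differentiation and Gaussian integration by parts give

$$I_1'=-I_0,\qquad I_2'=-2I_1,\qquad I_2=I_0-\tau I_1,$$

$$\partial_\rho J=P(X>\tau,X'>\tau'),\qquad \partial_\tau J=-\mathbf E\,1_{X>\tau}[X'-\tau']^+ .\tag{3}$$

By Cauchy–Schwarz, $\theta<1$ and $\theta'=(I_1^2-I_0I_2)/I_2^{3/2}<0$. Also $|\theta'|\le I_0/\sqrt{I_2}$, and

$$\Phi(0,0,0)=(\mu/\sqrt\pi,\ \mu/\sqrt\pi,\ 1/\pi).$$

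By the Hermite expansion, $K_\tau(\rho)=K(\tau,\tau,\rho)$ is a power series with nonnegative coefficients of sum one. It is thus the generating function of a branching process, with $K_\tau(0)>0$ and mean

$$K_\tau'(1)=\frac{I_0}{I_2}=1+\tau\frac{I_1}{I_2}.\tag{4}$$

This process is supercritical exactly when $\tau>0$. This is where the sign of the average enters.

We call *trap* the following data. There are two points $s_i=(\tau_i^*,\tau_i^*,\rho_i^*)$, $i=0,1$, exchanged by $\Phi$, with $\tau_i^*\ge0$ and $0\le\rho_i^*<1$. There are two norms

$$\|(\tau,\tau',\rho)\|_i=\max\{|\tau|/\alpha_i,\ |\tau'|/\alpha_i,\ |\rho|/\alpha_i'\},$$

with half-widths $\alpha_i,\alpha_i'\le1$. The boxes $\mathcal B_i=\{s:\|s-s_i\|_i\le1\}$ lie in $\{|\rho|<1\}$. Finally, for some $\lambda<1$,

$$\|\Phi(s)-\Phi(s')\|_{1-i}\le\lambda\|s-s'\|_i\qquad(s,s'\in\mathcal B_i).\tag{5}$$

We write $|\cdot|$ for the unweighted maximum norm.

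**Lemma 1** *For $\mu\ge\mu_1$ there is a trap with*

$$\alpha_0=\alpha_0'=e^{-0.03\mu^2},\qquad \alpha_1=\alpha_1'=\lambda=e^{-0.01\mu^2},\qquad |s_0|\le e^{-0.07\mu^2}.$$

*On both boxes, $|\rho|\le1/3$ and $I_2\ge e^{-0.17\mu^2}$. Moreover $\Phi^{2j}(0)\to s_0$.*

**Proof** Let $U_0=\{|s|\le\mu^{-2}\}$. Let $U_1$ be the set where both thresholds are within $1$ of $\mu/\sqrt\pi$ and $0\le\rho\le1/3$. On $U_0$ the Lipschitz constant of $\Phi$ is at most $C\mu$. Since $1/\pi<1/3$, we get $\Phi(U_0)\subset U_1$ for large $\mu$.

On $U_1$, Gaussian tail estimates give $I_j=e^{-\mu^2/(2\pi)+O(\mu)}$ for $j=0,1,2$. Put $V=X+X'-\tau-\tau'$, which has variance at most $8/3$. By (3), $J$ and its first derivatives are bounded in absolute value by

$$\mathbf E\,(1+V)^21_{V>0}\le e^{-3\mu^2/(4\pi)+O(\mu)}.$$

Hence $\Phi$ and its first derivatives are at most $e^{-\mu^2/(4\pi)+O(\mu)}$ on $U_1$. As $1/(4\pi)>0.07$, both $|\Phi|$ and its Lipschitz constant there are at most $e^{-0.07\mu^2}$.

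Therefore $\Phi^2$ is a contraction of $U_0$ into itself. Let $s_0=\lim\Phi^{2j}(0)$ be its fixed point, and let $s_1=\Phi(s_0)$. For large $\mu$, the stated boxes satisfy $\mathcal B_i\subset U_i$. The two Lipschitz constants in (5) are at most $C\mu e^{-0.02\mu^2}$ and $e^{-0.05\mu^2}$, and both are below $\lambda$. The bound on $I_2$ follows from $1/(2\pi)<0.17$. ∎

For general $\mu>0$, the map $F=\mu\theta$ is positive, bounded and decreasing. Thus $F^{2j}(0)$ increases to the smallest positive fixed point $\tau_0^*$ of $F\circ F$. Put $\tau_1^*=F(\tau_0^*)$. Since $F(F(\tau))>\tau$ on $[0,\tau_0^*)$, the multiplier

$$\lambda_\tau=F'(\tau_0^*)F'(\tau_1^*)$$

lies in $(0,1]$. We define $\mathcal E$ as the set of $\mu>0$ for which $\lambda_\tau=1$.

**Lemma 2** *The set $\mathcal E$ is finite and contained in $(1,\mu_1)$.*

**Proof** Lemma 1 excludes $\mu\ge\mu_1$. If $\mu\le1$, both thresholds lie in $[0,1/\sqrt\pi]$. The Gaussian mean excess $I_1/I_0$ is decreasing, so it is at most $\sqrt{2/\pi}$ there. Hence $I_2\ge(1-\sqrt2/\pi)I_0>I_0/2\ge I_0^2$. This gives $|\theta'|<1$, so $\lambda_\tau<1$.

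Now consider the triples $(u,v,\mu)$ such that

$$\mu\theta(u)-v=0,\qquad \mu\theta(v)-u=0 .$$

The gradients of these equations are $(\mu\theta'(u),-1,\theta(u))$ and $(-1,\mu\theta'(v),\theta(v))$. They are proportional only if both $u$ and $v$ are zeros of the nonzero analytic function $\tau\theta'(\tau)+\theta(\tau)$. This happens at countably many triples at most. Elsewhere the solutions form a smooth curve, on which the critical points of $\mu$ are given by $\mu^2\theta'(u)\theta'(v)=1$.

Let $Y$ be the set of solutions of all three equations with $1\le\mu\le\mu_1$. By Sard's theorem, its projection on the $\mu$ axis has measure zero. The set $Y$ is compact and semianalytic, so it has finitely many connected components [16]. Each projects to an interval of measure zero, that is, to a point. These points include $\mathcal E$. ∎

**Lemma 3** *For $\mu>0$ outside $\mathcal E$ there is a trap, and $\Phi^{2j}(0)\to s_0$.*

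**Proof** By (4), $Q=K_{\tau_1^*}\circ K_{\tau_0^*}$ is a supercritical generating function with $Q(0)>0$. It has a unique fixed point $\rho_0^*$ in $(0,1)$, with slope $\lambda_\rho\in(0,1)$. We have $Q(\rho)>\rho$ on $[0,\rho_0^*)$ and $Q(\rho)<\rho$ on $(\rho_0^*,1)$. Put $\rho_1^*=K_{\tau_0^*}(\rho_0^*)$.

The thresholds of $\Phi^{2j}(0)$ converge to $\tau_0^*$. Its correlations $p_j\in[0,1)$ satisfy $p_{j+1}=Q_j(p_j)$, where the generating functions $Q_j$ converge uniformly to $Q$. Fix $\bar p\in(\rho_0^*,1)$. For large $j$ we have $Q_j(\bar p)<\bar p$. Monotonicity, convexity and $Q_j(1)=1$ then give $p_{j+1}\le\max\{p_j,\bar p\}$. So $p^+=\limsup p_j$ is less than $1$. It satisfies $p^+\le Q(p^+)$, while $p^-=\liminf p_j$ satisfies $p^-\ge Q(p^-)$. Hence $p_j\to\rho_0^*$.

The Jacobians of $\Phi$ at $s_0$ and $s_1$ are triangular, with nonzero diagonals. Choose the ratios $\alpha_1/\alpha_0$ and $\alpha_1'/\alpha_0'$ so that, in the weighted norms, the diagonal entries of both have absolute values $\sqrt{\lambda_\tau},\sqrt{\lambda_\tau},\sqrt{\lambda_\rho}$. Next take $\alpha_0/\alpha_0'$ small. This makes the off-diagonal entries small, so both operator norms are below $1$. Shrinking all four half-widths by a common factor gives (5), by continuity of the Jacobian. ∎

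We extend the norms and boxes to states of $t$ inputs by taking the maximum over all pairs. Inequality (5) is unchanged. Put $\kappa=1-\max\{\rho_0^*,\rho_1^*\}$, so that $\kappa\ge c$ in both regimes.

### 3.2. The finite-width analysis

We couple the steps from two states $S,S'$ by using the same vectors $\mathbf g_j$ in (2).

**Lemma 4** *Suppose that all thresholds of $S$ and $S'$ satisfy $\tau\ge-1$ and $I_2(\tau)\ge q$, where $q\le1$. Let $0<\zeta\le q/2$ and $\eta=C(1+\mu)q^{-2}\zeta t$. With probability at least $1-Ct^2e^{-cN\zeta^2}$, both states satisfy*

$$|\hat m-m|\le\zeta,\qquad |\hat\Phi-\Phi|\le\eta/t,\tag{6}$$

*and, provided $\mathbf R,\mathbf R'\succeq\frac\kappa2\mathbf I$,*

$$\big|(\hat\Phi(S)-\hat\Phi(S'))-(\Phi(S)-\Phi(S'))\big|\le\eta\,|S-S'| .\tag{7}$$

**Proof** We use Bernstein's inequality [15]: an average of $N$ i.i.d. variables of subexponential norm at most $CB$ is within $\zeta B$ of its mean, except with probability $2e^{-cN\zeta^2}$.

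Since $\tau_a\ge-1$, each $Z_{ja}^+$ has bounded subgaussian norm. Products of two of them have bounded subexponential norm. A union bound gives the first part of (6).

Put $d=|S-S'|$. Under the matrix hypothesis,

$$\|\mathbf R^{1/2}-\mathbf R'^{1/2}\|_{\rm op}\le\|\mathbf R-\mathbf R'\|_{\rm op}/\sqrt{2\kappa}\le Ctd .$$

So $Z_{ja}^+-Z_{ja}'^+$ has subgaussian norm at most $Ctd$, and $Z_{ja}^+Z_{jb}^+-Z_{ja}'^+Z_{jb}'^+$ has subexponential norm at most $Ctd$. Writing $m'=m(S')$ and $\hat m'=\hat m(S')$, we obtain with the stated probability

$$|(\hat m-\hat m')-(m-m')|\le\zeta td .$$

Also $|m-m'|\le Cd$, by (3).

All four moment vectors lie in the convex set defined by

$$m_a^2\le m_{aa},\qquad m_{ab}^2\le m_{aa}m_{bb},\qquad m_{aa}\ge q/2 .$$

On this set, the first derivatives of $H$ are at most $C(1+\mu)/q$ and the second derivatives at most $C(1+\mu)/q^2$. Each coordinate of $H$ involves at most three variables. This gives the second part of (6). For (7), integrate the derivative of $H$ along the segments $[\hat m',\hat m]$ and $[m',m]$. Corresponding points are at distance at most $\zeta$, so the two integrals differ by at most

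$$C(1+\mu)\big(q^{-1}\zeta td+q^{-2}\zeta d\big)\le\eta d .\qquad∎$$

Call a tuple $(\mathbf x_1,\dots,\mathbf x_t)$ *spread* if all cosines between two of the vectors $\mathbf x_1,\dots,\mathbf x_t,\mathbf e$ are at most $c_1e^{-0.04\mu^2}$ in absolute value. Here $c_1\le1$ is a small constant, fixed below. Put

$$\Lambda_t=\min\{\mu^2k,\ Ne^{-4\mu^2/5}/t^2\}.$$

By Hoeffding's inequality, or its analogue on the sphere, $t$ independent inputs are spread except with probability

$$Ct^2\exp(-cNe^{-0.08\mu^2}).\tag{8}$$

**Theorem 3** *In regime (A) or (B), let $2\le t\le N^{1/20}$. The laws of the label vectors of any two spread $t$-tuples are at total variation distance at most $Ct^2e^{-c\Lambda_t}$.*

**Proof** *Choice of parameters.* Take $q=I_2(\mu+1)$ in regime (A), and $q=e^{-0.17\mu^2}$ in regime (B). Apply Lemma 4 with $\zeta=c_0e^{-0.4\mu^2}/t$. Let $\nu$ be $\eta$ divided by the smallest half-width of the trap. Then $\nu\le Cc_0$ in regime (A), and $\nu\le Cc_0e^{-0.02\mu^2}$ in regime (B). We can thus fix $c_0$ small enough that

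$$\bar\lambda:=\lambda+\nu\le e^{-c\mu^2},\qquad \frac{\nu}{1-\lambda}\le\frac\kappa4 .$$

Couple the two chains at every layer. We work on the event that the conclusions of Lemma 4 hold at every step. The steps below show inductively that its hypotheses on the thresholds stay valid. Applying the lemma conditionally on the past, this event fails with probability at most

$$Ckt^2\exp(-cNe^{-4\mu^2/5}/t^2).\tag{9}$$

The exponent has magnitude at least $cN^{1/10}$, so it absorbs the factor $k\le N$. On this event no activation vector vanishes.

*Entering the trap.* In regime (B), a spread tuple has $|S_0|\le\mu e^{-0.04\mu^2}$. By Lemma 1, $S_0\in\mathcal B_0$, and we put $\ell_0=0$.

In regime (A), Lemma 3 gives a constant $\ell_0$ such that $\Phi^{\ell_0}(0)$ is interior to $\mathcal B_0$. Take $c_0$ and $c_1$ small. By continuity and (6), every pair then follows this finite orbit closely and lies in $\mathcal B_0$ at time $\ell_0$. On the way, thresholds stay in $[-1,\mu+1]$ and correlations stay bounded away from $\pm1$.

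*Approaching the cycle.* Let $d_j$ be the weighted distance from the state at time $\ell_0+j$ to the center of the current box. By (5) and (6), $d_{j+1}\le\lambda d_j+\nu/t$. So both chains stay in the boxes, and

$$d_j\le\lambda^j+\kappa/(4t).$$

Let $\ell_1$ be the least integer with $\bar\lambda^{\ell_1}\le\kappa/(4t)$. From time $\ell_0+\ell_1$ on, every off-diagonal entry of $\mathbf R$ is within $\kappa/(2t)$ of $\rho_i^*\in[0,1-\kappa]$. This implies $\mathbf R\succeq\frac\kappa2\mathbf I$, and likewise for $\mathbf R'$.

*Contracting.* From then on (7) applies. Together with (5), it multiplies the weighted distance between the two chains by at most $\bar\lambda$ at each step. If $k\ge\ell_0+\ell_1$, we get

$$|S_k-S_k'|\le2\bar\lambda^{k-\ell_0-\ell_1}\le(8t/\kappa)\,\bar\lambda^{k-\ell_0-1}.$$

Both covariance matrices are at least $\frac\kappa2\mathbf I$. By Pinsker's inequality and the formula for Gaussian relative entropy, the laws $\mathcal N(-\boldsymbol\tau,\mathbf R)$ and $\mathcal N(-\boldsymbol\tau',\mathbf R')$ are at total variation distance at most

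$$Ct\,|S_k-S_k'|\le Ct^2\bar\lambda^{k-\ell_0-1}\le Ct^2e^{-c\mu^2k}.$$

If $k<\ell_0+\ell_1$, the middle expression exceeds $1$ for a suitable $C$, and there is nothing to prove. Adding (9) completes the proof. ∎

## 4. CONSEQUENCE ON DNN PERFORMANCE

### 4.1. Statistical queries and gradient descent

**Corollary 1** *For every square-integrable, vector-valued function $\phi(\mathbf x)$ that does not depend on the teacher,*

$$\mathbf E\,\|\mathrm{Cov}_{\mathbf x}(\phi,y)\|^2\le\delta\,\mathbf E_{\mathbf x}\|\phi\|^2 .$$

**Proof** Let $\psi(\mathbf x,\mathbf x')$ be the average of $y(\mathbf x)y(\mathbf x')$ over the teacher. By Theorem 3 with $t=2$ and by (8), there is a number $\psi_0$ with $\|\psi-\psi_0\|_{L^2}\le\delta$. This fixes the constants in $\delta$. With $\tilde\phi=\phi-\mathbf E_{\mathbf x}\phi$, the left side equals

$$\mathbf E_{\mathbf x,\mathbf x'}\big[\langle\tilde\phi(\mathbf x),\tilde\phi(\mathbf x')\rangle(\psi-\psi_0)\big].$$

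Apply Cauchy–Schwarz. ∎

**Proof of Theorem 1** (i) For independent inputs,

$$\mathbf E L^*=1-\mathbf E\,y(\mathbf x)y(\mathbf x')=2P\big(y(\mathbf x)\ne y(\mathbf x')\big).$$

Except with the probabilities (8) and (9), the final state of this pair is as described in the proof of Theorem 3. In regime (A), its thresholds are bounded and its correlation is bounded away from $\pm1$. The labels then differ with probability at least $c$. In regime (B), $k$ is even, so the state lies in $\mathcal B_0$ and the same conclusion holds. There its three coordinates are $O(e^{-0.03\mu^2})$, and so is the conditional expectation of $y(\mathbf x)y(\mathbf x')$.

(ii) Fix the learner's coins. Write each query as $\phi_0(\mathbf x)+y\phi_1(\mathbf x)$, with $|\phi_1|\le1$. Its true value is

$$\mathbf E_{\mathbf x}\phi_0+\beta\,\mathbf E_{\mathbf x}\phi_1+\mathrm{Cov}_{\mathbf x}(\phi_1,y).\tag{10}$$

Take a grid of at most $4/\epsilon$ numbers that approximates $[-1,1]$ within $\epsilon/2$. For each grid value $b$, run the learner with the answers $\mathbf E_{\mathbf x}\phi_0+b\,\mathbf E_{\mathbf x}\phi_1$. The functions $\phi_1$ and the outputs $g$ of these runs do not depend on the teacher. There are at most $4(T+1)/\epsilon$ of them.

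By Corollary 1 and Markov's inequality, all of them have covariance with $y$ at most $\epsilon/2$ in absolute value, except with probability $16(T+1)\delta/\epsilon^3$. In that case, by (10), the run whose $b$ is nearest to $\beta$ has admissible answers. Its output satisfies

$$L(g)\ge\mathrm{Var}_{\mathbf x}(g-y)\ge L^*-2\,\mathrm{Cov}_{\mathbf x}(g,y)\ge L^*-\epsilon .\tag{11}$$

(iii) We may assume $\delta\le1$. Use the same grid with $\epsilon=\delta^{1/3}$, and write $\mathbf w=\mathbf w_0+y\mathbf w_1$. For each $b$, define a *blind* descent $\mathbf z_j^b$ by replacing the expectation in (1) with $\mathbf E_{\mathbf x}\mathbf w_0+b\,\mathbf E_{\mathbf x}\mathbf w_1$. It is independent of the teacher.

Fix the teacher, and consider the blind descent whose $b$ is nearest to $\beta$. By the chain rule and (10), the relative entropy of its trajectory with respect to the true trajectory is at most

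$$\frac1{\sigma^2}\sum_{j<T}\Big(\epsilon^2+\sum_b\mathbf E_{\mathbf z}\big\|\mathrm{Cov}_{\mathbf x}(\mathbf w_1(\mathbf z_j^b,\cdot),y)\big\|^2\Big).$$

By Corollary 1, the average of this over the teacher is at most $T(\epsilon^2+4\delta/\epsilon)/\sigma^2=5T\delta^{2/3}/\sigma^2$. Losses are at most $4$. By Pinsker's inequality, the expected losses of the two descents differ by at most $C\delta^{1/3}\sqrt T/\sigma$.

Summing over the grid in the same way, the output of this blind descent has $\mathbf E|\mathrm{Cov}_{\mathbf x}(g,y)|\le\sqrt{4\delta/\epsilon}=2\delta^{1/3}$. The first two inequalities of (11) finish the proof. ∎

### 4.2. Statistics of low degree

Theorem 3 also limits statistics that see individual examples, in the low-degree model [14]. Let $P_1$ be the law of $D$ examples $(\mathbf x_i,y_i)$ labeled by the random teacher. Let $P_0$ be the law obtained when each $y_i$ is instead the label of a fresh, hidden input.

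**Corollary 2** *In regime (A) or (B), let $2\le t\le N^{1/20}$. Let $W$ be a polynomial of degree at most $t$ in the labels, whose coefficients are arbitrary square-integrable functions of all the inputs. Then*

$$|\mathbf E_1W-\mathbf E_0W|\le(CD)^te^{-c\Lambda_t}\sqrt{\mathbf E_0W^2}.$$

**Proof** Write $W=\sum_{|A|\le t}c_A\prod_{i\in A}y_i$. There are at most $(D+1)^t$ terms. Let $\psi_A$ be the average of $\prod_{i\in A}y(\mathbf x_i)$ over the teacher. Padding $A$ to size $t$ with independent inputs, Theorem 3 and (8) give $\mathrm{Var}\,\psi_A\le Ct^2e^{-c\Lambda_t}$. Moreover

$$\mathbf E_1W-\mathbf E_0W=\sum_A\mathbf E\,c_A(\psi_A-\mathbf E\psi_A).$$

By Cauchy–Schwarz, it suffices to show $\sum_A\mathbf E c_A^2\le(CD)^t\,\mathbf E_0W^2$.

Under $P_0$, given the teacher and the inputs, the products of the variables $(y_i-\beta)/\sqrt{1-\beta^2}$ are orthonormal. By Theorem 1(i), the event $1-\beta^2\ge c$ has probability at least $c$. On it, each such product of degree at most $t$ has coefficients of total absolute value at most $C^t$. Expanding $W$ in this basis gives

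$$\Big(\sum_A|c_A|\Big)^2\le(CD)^t\,\mathbf E_0[W^2\mid\text{teacher, inputs}].$$

Average over the inputs and over this event. ∎

For example, take $\mu=\sqrt{\log N}$, even $k\le N^{1/20}$ and $D=N^{a}$ with $a\ge1$. Then statistics of degree $2\le t\le ck/a$ cannot detect, in this sense, that the labels depend on the inputs.

### 4.3. The order of the exponent

The next bound shows that the exponent $\mu^2k$ in Corollary 1 cannot be improved beyond a constant factor. For $\mu=\sqrt{\log N}$ and even $C\le k\le N^{1/6}$, the two bounds together give $\mathbf E\|\mathrm{Cov}_{\mathbf x}(\mathbf x,y)\|^2=N^{-\Theta(k)}$. The idea of testing against a product of the weight matrices comes from [3].

**Proposition 1** *In regime (A) or (B), $\mathbf E\|\mathrm{Cov}_{\mathbf x}(\mathbf x,y)\|^2\ge e^{-C\mu^2k}$.*

**Proof** Let $\boldsymbol\Gamma_\ell=\sqrt N(\mathbf M_\ell-\mathbf E\mathbf M_\ell)$ and $\boldsymbol\Pi=\mathbf I-\mathbf e\mathbf e^\top$. Put

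$$\mathbf p^\top=N^{-(k+1)/2}\,\boldsymbol\Gamma_{k+1}\boldsymbol\Pi\boldsymbol\Gamma_k\cdots\boldsymbol\Pi\boldsymbol\Gamma_1 .$$

Then $\mathbf E\|\mathbf p\|^2\le1$. By Cauchy–Schwarz, it suffices to show $\mathbf E\,y\langle\mathbf p,\mathbf x\rangle\ge e^{-C\mu^2k}$.

Let $\mathbf u^\ell=\mathbf h_\ell/\|\mathbf h_\ell\|$, with $\mathbf u^\ell=\mathbf e$ if $\mathbf h_\ell=0$. Put $\mathbf G_\ell=\boldsymbol\Gamma_\ell\mathbf u^{\ell-1}$. The input and the $\mathbf G_\ell$ determine the label. Given them, the matrices $\boldsymbol\Gamma_\ell$ are independent, with means $\mathbf G_\ell(\mathbf u^{\ell-1})^\top$. Hence

$$\mathbf E\,y\langle\mathbf p,\mathbf x\rangle=\mathbf E\Big[y\,G_{k+1}\frac{\|\mathbf x\|}{\sqrt N}\prod_{\ell=1}^k\frac{\langle\mathbf u^\ell,\boldsymbol\Pi\mathbf G_\ell\rangle}{\sqrt N}\Big].$$

The product vanishes if some $\mathbf h_\ell$ does. Otherwise, let $\mathbf Z\in\mathbb R^N$ be the normalized preactivation vector of layer $\ell$. It differs from $\mathbf G_\ell$ by a multiple of $\mathbf e$. Since $\langle\mathbf e,\mathbf Z\rangle\le\langle\mathbf e,\mathbf Z^+\rangle$,

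$$\langle\mathbf u^\ell,\boldsymbol\Pi\mathbf G_\ell\rangle\ge\|\mathbf Z^+\|\big(1-\langle\mathbf e,\mathbf u^\ell\rangle^2\big)\ge0 .$$

Averaging $y\,G_{k+1}$ over $G_{k+1}$ gives $\sqrt{2/\pi}\,e^{-\tau^2/2}\ge ce^{-\mu^2/2}$, where $\tau$ is the last threshold. All factors are now nonnegative.

We may therefore restrict to the event used in the proof of Theorem 3, for $\mathbf x$ and an independent second input, together with $\|\mathbf x\|\ge\sqrt N/2$. This event has probability at least $1/2$. On it, (6) gives $\|\mathbf Z^+\|^2\ge Nq/2$ and

$$\langle\mathbf e,\mathbf u^\ell\rangle\le\theta(-1)+C\zeta/q\le1-c,$$

when $c_0$ is small. The expectation is thus at least $ce^{-\mu^2/2}(c\sqrt q)^k\ge e^{-C\mu^2k}$. ∎

### 4.4. Zero and positive average

**Proof of Theorem 2** Follow two independent inputs. Every threshold is at most $|\mu|$, so some activation vector vanishes with probability at most $2k(1-I_0(|\mu|))^N\to0$. Otherwise all states after $S_0$ lie in the compact set $\mathcal K=[\mu,0]^2\times[0,1]$.

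The map $F=\mu\theta$ is now nondecreasing on $[\mu,0]$, and it has a unique fixed point $\tau^*$. This is clear for $\mu=0$. For $\mu<0$, a fixed point $-s$ has $s>0$ and solves

$$|\mu|=\frac{\sqrt{I_2(-s)}}{\mathbf E[1+X/s]^+}.$$

The numerator increases with $s$, and the denominator does not increase, by convexity. So the solution is unique. By monotonicity, the iterates of $F$ converge uniformly to $\tau^*$.

Since $\tau^*\le0$, (4) gives $K_{\tau^*}'(1)\le1$. The branching process dies out, so the iterates of $K_{\tau^*}$ converge to $1$ uniformly on $[0,1]$. By uniform continuity, $\Phi^j\to(\tau^*,\tau^*,1)$ uniformly on $\mathcal K$.

By Chebyshev's inequality, $\hat\Phi(S)-\Phi(S)\to0$ in probability as $N\to\infty$, uniformly in $S\in\mathcal K$. Apply this to the last $j$ layers, with $j$ fixed and large. It follows that $S_k\to(\tau^*,\tau^*,1)$ in probability. The two labels then agree with probability tending to one, so $\mathbf E L^*\to0$. ∎

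## 5. CONCLUSION

As Bouillard and Jacquet suggested, the average of the coefficients can decide whether a random DNN is trainable. For Gaussian ReLU classifiers, the difficult side is the negative one. An average of $-\sqrt{\log N}/N$ keeps statistical queries and noisy gradient descent at the loss of the centroid for $N^{\Omega(k)}$ steps, at any even depth $k\le N^{1/6}$.

The bounds concern these learners and low-degree statistics, not all algorithms. They use the sign of $f$; its magnitude also carries the norms of the hidden layers, which our chain does not follow. Real-valued labels, non-Gaussian coefficients and the finitely many values in $\mathcal E$ remain open.
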